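# On the Hardness of Improving on Static Solutions in Adjustable Robust Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage adjustable robust maximization with a concave objective and $m$ nonnegative constraint functions. These functions are convex in the decisions, and concave and nondecreasing in an uncertain vector $u\in\mathcal U\subset\mathbb R^p_+$. An argument of Bertsimas and Goyal shows that a static solution is a $\lambda(\mathcal U)$-approximation, where $\lambda(\mathcal U)$ is the least factor by which one scenario must be scaled to dominate $\mathcal U$.

We show that this is optimal up to a factor $p^\epsilon$ for *every* polynomial-time constructible family of polytopes $\mathcal U$. Unless $\mathsf P=\mathsf{NP}$, neither the optimal value nor a first-stage decision can be approximated in polynomial time within $\lambda(\mathcal U)/p^\epsilon$. This holds even if the recourse problem is an explicit linear program with deterministic side constraints. For the simplex, the hardness factor is $m^{1-\epsilon}$, and the static solution achieves $m$.

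Unless $\mathsf{NP}\subseteq\mathsf{DTIME}(N^{O(\log N)})$, the static exponents are also optimal for the values of packing semidefinite programs and convex quadratically constrained problems without side constraints. In contrast, if the $n$ recourse variables have a linear objective and can be decreased freely, one convex program gives an $O(\sqrt{m\log n})$-approximation.

**Keywords** Robust Optimization · Static Policies · Hardness of Approximation · Semidefinite Optimization

## 1 Introduction

Many decisions are made before the data that determine their feasibility are known. Robust optimization describes such data by an uncertainty set and asks for one *static* solution that is feasible throughout the set (see Ben-Tal et al. [3]). Static solutions are usually easy to compute, but they make no use of information that arrives later. Adjustable robust optimization, introduced by Ben-Tal et al. [4], lets later decisions depend on the observed data. The resulting problems are hard to solve exactly; Poss et al. [16] give a recent classification of their complexity.

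Bertsimas and Goyal [5] consider a broad class of adjustable convex problems with uncertain constraints. They prove that a static solution is a $(1+\rho/s)$-approximation, where $s$ is the symmetry of the uncertainty set and $\rho\le1$ is its translation factor. This is at most 2 for centrally symmetric sets. For a simplex, or a budgeted set with a constant budget, it grows linearly with the dimension.

Much of the subsequent work concerns linear packing constraints. Bertsimas et al. [6] characterize the loss of static solutions in that case. Awasthi et al. [2] prove a polylogarithmic bound for column-wise and constraint-wise sets. For general sets, they prove hardness within $2^{\log^{1-\epsilon}m}$ under a standard complexity assumption. El Housni and Goyal [9] show that piecewise static policies with polynomially many pieces are not significantly better than static ones in the worst case.

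These results leave open whether the bound of [5] reflects a weakness of static solutions or the difficulty of the problem. A lower bound for one class of policies does not exclude other algorithms, and the hardness factor in [2] is smaller than every power of $m$. We show that, in the convex model, no efficient algorithm improves on the static guarantee by a polynomial factor unless $\mathsf P=\mathsf{NP}$.

### 1.1 Models and Notation

The worst-case value of a first-stage decision $x$ is

$$
z(x)=f_1(x)+\inf_{u\in\mathcal U}\ \max_y\big\{f_2(y):\ (x,y)\in C,\ \ g_i(x,y,u)\le1\ \ \forall i\in[m]\big\},\tag{1.1}
$$

where an empty maximum is $-\infty$. The adjustable problem is $z_{AR}=\max_x z(x)$. The static problem is

$$
z_{Rob}=\max\big\{f_1(x)+f_2(y):\ (x,y)\in C,\ \ g_i(x,y,u)\le1\ \ \forall u\in\mathcal U,\ i\in[m]\big\}.\tag{1.2}
$$

We make the following assumptions.

**(A1)** The sets $C\subset\mathbb R^{n_1}\times\mathbb R^n$ and $\mathcal U\subset\mathbb R^p_+$ are compact and convex, and $0\in C$. No coordinate vanishes identically on $\mathcal U$.

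**(A2)** The functions $f_1,f_2$ are continuous, concave and zero at the origin, and $f_1\ge0$.

**(A3)** Each $g_i:C\times\mathbb R^p_+\to\mathbb R_+$ is continuous, convex in $(x,y)$, and concave and nondecreasing in $u$. Also, $g_i(0,0,u)=0$.

This is essentially the model of [5], with right-hand sides scaled to one and deterministic constraints collected in $C$. We say that the constraints have *degree* $r\ge1$ if $g_i(\theta x,\theta y,u)\le\theta^r g_i(x,y,u)$ for all $\theta\in[0,1]$. Degree one follows from (A3).

An algorithm *approximates the value* within $\alpha$ if it returns a number in $[z_{AR}/\alpha,\,z_{AR}]$. It *approximates the first-stage decision* within $\alpha$ if it returns $x$ with $z(x)\ge z_{AR}/\alpha$, with no certificate required.

Our hardness results concern explicit rational instances. Our upper bounds require solving convex programs, which the ellipsoid method does to any accuracy under the usual oracle assumptions.

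### 1.2 Applications

**Linear optimization with side constraints.** Let $C$ be a polytope with $y\ge0$, and let $g_i=b_i(u)^Ty$ with $b_i$ affine, nonnegative and nondecreasing. The $g_i$ describe uncertain resource consumption. The set $C$ can describe precedence or assembly requirements.

**Quadratically constrained problems.** Let $Q_i(u)=Q_{i0}+\sum_k u_kQ_{ik}$, where all the matrices are positive semidefinite. The problem

$$
z_{AR}^{\mathsf{Quad}}=\min_{u\in\mathcal U}\ \max_{\xi}\big\{d^T\xi:\ \xi^TQ_i(u)\xi\le1\ \ \forall i\in[m]\big\}\tag{1.3}
$$

has constraints of degree two.

**Semidefinite programming.** With the same matrices and $D\succeq0$, the adjustable packing semidefinite program is

$$
z_{AR}^{\mathsf{SDP}}=\min_{u\in\mathcal U}\ \max_{Y\succeq0}\big\{D\bullet Y:\ Q_i(u)\bullet Y\le1\ \ \forall i\in[m]\big\}.\tag{1.4}
$$

We take $Q_{i0}\succ0$, so that the feasible regions are uniformly bounded. Single-constraint relatives of (1.3) and (1.4), with entrywise nonnegative constraint matrices and variables, appear in [5].

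## 2 Contributions

Our main bound depends on one geometric quantity.

**The domination factor.** Define

$$
\lambda(\mathcal U)=\min\{\alpha:\ \exists u^0\in\mathcal U\text{ such that }u\le\alpha u^0\ \ \forall u\in\mathcal U\}.
$$

Averaging maximizers of the $p$ coordinates gives $\lambda\le p$, and Lemma 1 of [5] gives $\lambda\le1+\rho/s$. The standard simplex has $\lambda=p$. For $1\le\Gamma\le p$, the budgeted set $\{u\in[0,1]^p:\sum_ku_k\le\Gamma\}$ has $\lambda=p/\Gamma$.

A static solution is a $\min\{m,\lambda\}^{1/r}$-approximation (Lemma 2). We prove the following.

1. For every polynomial-time constructible family of polytopes, the factor $\lambda/p^\epsilon$ cannot be achieved in polynomial time unless $\mathsf P=\mathsf{NP}$. This holds for values and for first-stage decisions, already for linear problems with side constraints (Theorem 1). The result is informative when $\lambda$ grows polynomially in $p$.

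2. Unless $\mathsf{NP}\subseteq\mathsf{DTIME}(N^{O(\log N)})$, the optimal exponent of $m$ for approximating the value is $1/2$ in (1.3) and $1$ in (1.4) (Theorem 2).

3. With free disposal and a linear recourse objective, the factor $O((m\log n)^{1/(2r)})$ is achievable (Theorem 3). The guarantee extends to multiple stages if consumption is observable when it is incurred (Theorem 4).

In particular, (1.4) admits a factor $O(\sqrt{m\log n})$ for diagonal matrices but, under the assumption in the second result, not for general ones. To our knowledge, Theorem 1 is the first polynomial-factor NP-hardness result for the model of [5].

The reductions do not use the PCP theorem. They use a game in which a prover must establish satisfiability from a small set of tokens, built on the expanders of Guruswami et al. [10]. Several ingredients have precedents:

- Umans [19] uses dispersers to create gaps for minimum-weight inputs of circuits.
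- Marx [12] uses hashing to prove inapproximability for monotone circuits.
- Ngo et al. [13] combine list recovery with recursive halving.
- The pruning argument for first-stage decisions follows the theory of membership comparable sets [14].

The remainder of the paper is organized as follows. Section 3 proves the NP-hardness result, and Section 4 treats quadratic and semidefinite recourse. Sections 5 and 6 treat free disposal in two and in several stages.

## 3 Two-stage Adjustable Robust Convex Optimization

In this section, we prove the following theorem.

**Theorem 1** *Fix $\epsilon>0$. Let $\mathcal U_p\subset\mathbb R^p_+$, $p\ge1$, be any polytopes satisfying* (A1) *whose rational inequality descriptions can be generated in time polynomial in $p$. Consider instances of* (1.1) *with uncertainty set $\mathcal U_p$, a polytope $C$, a linear objective, and $m=p$ uncertain constraints. Each uncertain constraint has the form $\kappa\,u_ky_i\le1$ with $\kappa>0$.*

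*Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm does either of the following for all large $p$:*

*(a) approximate the value within $\lambda(\mathcal U_p)/p^\epsilon$;*

*(b) approximate the first-stage decision within $\lambda(\mathcal U_p)/p^\epsilon$.*

*For the standard simplex, this factor is $m^{1-\epsilon}$.*

We first record the static guarantee that the theorem matches. Let $x^*$ be an optimal first-stage decision and let $Z=z_{AR}-f_1(x^*)$.

**Lemma 1** *For every probability vector $\mu\in\mathbb R^m_+$, there is $y$ with $(x^*,y)\in C$, $f_2(y)\ge Z$, and $\sum_i\mu_ig_i(x^*,y,u)\le1$ for all $u\in\mathcal U$.*

*Proof* The set $\{y:(x^*,y)\in C,\ f_2(y)\ge Z\}$ is compact and convex. For each $u$, it contains a point with $\sum_i\mu_ig_i(x^*,y,u)\le1$. This sum is convex in $y$ and concave in $u$, so the minimax theorem [18] gives one $y$ that works for all $u$. ∎

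**Lemma 2** *If the constraints have degree $r$, then $z_{AR}\le\min\{m,\lambda(\mathcal U)\}^{1/r}\,z_{Rob}$.*

*Proof* Lemma 1 with uniform $\mu$ gives $y$ with $f_2(y)\ge Z$ and $g_i(x^*,y,u)\le m$ for all $i$ and $u$.

Alternatively, as in [5], let $y$ be an optimal recourse for the scenario $u^0$ in the definition of $\lambda$. Then $f_2(y)\ge Z$ and

$$
g_i(x^*,y,u)\le g_i(x^*,y,\lambda u^0)\le\lambda\, g_i(x^*,y,u^0)\le\lambda,
$$

where the first inequality uses monotonicity and the second uses concavity and nonnegativity.

Multiply the better of the two pairs $(x^*,y)$ by $\theta=\min\{m,\lambda\}^{-1/r}$. The result is feasible for (1.2), and by (A2) its value is at least $\theta z_{AR}$. ∎

The lower bounds come from the following object. A *game* on the token set $[p]$ is a rooted directed acyclic graph, with parallel arcs allowed, that has three kinds of nodes.

- At a *choice node*, a player called the prover selects an outgoing arc.
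- At a *chance node*, an outgoing arc is selected uniformly at random.
- The *terminals* are the tokens $1,\dots,p$ and two further nodes, ACCEPT and REJECT.

Given $T\subseteq[p]$, the prover *fails* if play ends at REJECT or at a token outside $T$. Let $\varphi_T(v)$ be the least possible failure probability from node $v$. At a choice node, $\varphi_T$ is the minimum of its values at the successors. At a chance node, it is their average.

**Lemma 3** *Fix $\delta>0$, and let $N$ be a sufficiently large power of two. There are integers $t,K\le p$ and a rational $\gamma\in(0,1)$, depending only on $N$ and $\delta$, with*

$$
N\le p\le N^{O(1)},\qquad \gamma^2K/t\ge p^{1-\delta},\tag{3.1}
$$

*for which the following holds. From a 3-CNF formula with $N$ clauses, one can compute in polynomial time these numbers and a game on $[p]$ with root $o$ and depth $O(\log N)$ such that:*

*(i) if the formula is satisfiable, then $\varphi_S(o)=0$ for some nonempty $S$ with $|S|\le t$;*

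*(ii) if it is unsatisfiable, then $\varphi_T(o)\ge\gamma$ for every $T$ with $|T|\le K$.*

We prove Lemma 3 in Section 3.1. Repeating clauses brings any formula to a suitable size $N$.

**Proof of Theorem 1** Apply Lemma 3 with $\delta=\epsilon/2$. Write $\mathcal U=\mathcal U_p$, $\lambda=\lambda(\mathcal U)$ and $\beta_k=\max_{u\in\mathcal U}u_k$. By definition,

$$
1/\lambda=\max_{u\in\mathcal U}\ \min_k\ u_k/\beta_k.
$$

Linear programming duality therefore gives, in polynomial time, a probability vector $\mu$ with $\sum_k\mu_ku_k/\beta_k\le1/\lambda$ on $\mathcal U$.

We have $\sum_k\lfloor2p\mu_k\rfloor\ge p$. Hence we can assign a coordinate $k(i)$ to each token $i$, using each coordinate $k$ at most $2p\mu_k$ times. Put $\tilde u_i=u_{k(i)}/\beta_{k(i)}$. Then

$$
\max_{u\in\mathcal U}\tilde u_i=1\quad\forall i,\qquad\qquad\sum_{i=1}^p\tilde u_i\le\frac{2p}{\lambda}\quad\forall u\in\mathcal U.\tag{3.2}
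$$

**(a)** Introduce a recourse variable $y_v\in[0,p]$ for each node of the game. The objective is $y_o$, and there is no first stage. The deterministic constraints are

$$
\begin{aligned}
&y_v\le y_{v'}&&\text{for each arc }(v,v')\text{ leaving a choice node},\\
&y_v\le\operatorname{avg}_{(v,v')}\,y_{v'}&&\text{for each chance node }v,\\
&y_{\mathrm{ACCEPT}}=0.
\end{aligned}\tag{3.3}
$$

The uncertain constraints are $\tilde u_iy_i\le1$ for $i\in[p]$. Assumptions (A1)–(A3) hold.

Suppose the formula is satisfiable, and let $S$ be as in Lemma 3(i). For each $i\in S$ take a scenario with $\tilde u_i=1$, and average these scenarios. The average forces $y_i\le t$ for all $i\in S$.

By (3.3), $y_o$ is at most the expected value of $y$ at the terminal reached by any strategy. Some strategy always ends in $S$ or at ACCEPT. Therefore, in this scenario,

$$
y_o\le t.\tag{3.4}
$$

Suppose instead that the formula is unsatisfiable. Let $\Delta=\lambda K/(2p)\le p$. Given $u\in\mathcal U$, put $T=\{i:\Delta\tilde u_i>1\}$. By (3.2), $|T|\le K$. The vector

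$$
y_v=\Delta\,\varphi_T(v)\tag{3.5}
$$

satisfies (3.3). It also satisfies the uncertain constraints, since $y_i=0$ on $T$ and $y_i=\Delta$ on the other tokens. By Lemma 3(ii), $z_{AR}\ge\gamma\Delta$.

For $\alpha=\lambda/p^\epsilon$ and large $p$, (3.1) gives

$$
\frac{\gamma\Delta}{\alpha}=\frac{\gamma Kp^{\epsilon}}{2p}\ge\frac{t\,p^{\epsilon/2}}2>t+1.\tag{3.6}
$$

An $\alpha$-approximation of the value thus decides satisfiability.

**(b)** Take $p$ formulas with $N$ clauses each. Write the constraints above for all $p$ games, with shared terminal variables, and let $o_j$ be the root of game $j$. Add first-stage variables $x\in\mathbb R^p_+$ with $\sum_jx_j\le p$. The objective is a new recourse variable $y_*\in[0,p]$, subject to the deterministic constraints

$$
y_*\le x_j+y_{o_j}\qquad\forall j\in[p].
$$

Suppose that exactly one formula, say formula $j^*$, is satisfiable. Setting $x_{j^*}=p$ and using (3.5) in every game shows that $z_{AR}\ge\gamma\Delta$. By (3.4), every $x$ has $z(x)\le x_{j^*}+t$. It follows from (3.6) that an $\alpha$-approximate decision satisfies

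$$
x_{j^*}>1\ge\min_jx_j.
$$

Consequently, deleting a formula with the smallest $x_j$ never deletes the only satisfiable formula. If several formulas are satisfiable, one of them survives any single deletion.

We use this rule to decide satisfiability. Keep a list of fewer than $p$ partial assignments, starting with the empty one. Represent each by adding clauses that fix its variables to the input formula, and pad all formulas to a common size $N$.

Extend every partial assignment to the next variable in both ways. While the list has at least $p$ members, apply the deletion rule to any $p$ of them. If the input formula is satisfiable, the list always contains an extendable assignment. Once all variables are fixed, we check the remaining assignments directly. The procedure runs in polynomial time. ∎

### 3.1 Construction of the Large Gap Instance

We use the following theorem on Parvaresh–Vardy codes [15].

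**Lemma 4 (Guruswami et al. [10, Theorem 3.3])** *Let $E$ be an irreducible polynomial of degree $\ell$ over $\mathbb F_q$, and let $h,M$ be positive integers. For a polynomial $w$ of degree less than $\ell$ and $\sigma\in\mathbb F_q$, put*

$$
G(w,\sigma)=\big(w(\sigma),\ (w^h\bmod E)(\sigma),\ \dots,\ (w^{h^{M-1}}\bmod E)(\sigma)\big).
$$

*Then every set $W$ of at most $h^M$ such polynomials satisfies*

$$
\big|\{(\sigma,G(w,\sigma)):w\in W,\ \sigma\in\mathbb F_q\}\big|\ \ge\ \big(q-(\ell-1)(h-1)M\big)\,|W|.
$$

The lemma implies that a small token set covers most of the tokens of only polynomially many strings. A random fingerprint of logarithmic length distinguishes these strings. The game can therefore follow a long assignment through a recursion while storing only its fingerprint.

**Proof of Lemma 3** Fix an integer $M\ge\max\{3,9/\delta\}$ and let $N\ge12M$. Set

$$
q=N^M,\quad h=N^{M-2},\quad p=q^{M+1},\quad K=h^M,\quad t=Nq,\quad\gamma=N^{-4}.
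$$

Then $\gamma^2K/t=p\,N^{-(4M+9)}\ge p^{1-9/M}$, which gives (3.1).

*Tokens.* Identify $[p]$ with $\mathbb F_q\times\mathbb F_q^M$. View a string $w\in\mathbb F_2^{3N}$ as a polynomial of degree less than $\ell=3N$. The *tokens of $w$* are the $q$ pairs $(\sigma,G(w,\sigma))$.

The characteristic is two and $h$ is a power of two, so $G$ is additive in $w$. The expansion factor in Lemma 4 is at least $q-3NMh\ge3q/4$. All fields and irreducible polynomials that we use can be constructed deterministically in polynomial time [17].

*Strings.* A string assigns three bits to each clause, one for each variable occurrence. Let $A$ be the linear map with $(Aw)_j=w_j+w_{j'}$, where $j'$ is the first occurrence of the variable at position $j$. Thus $Aw=0$ exactly when all occurrences of each variable agree.

Place the clauses at the leaves of a complete binary tree. For a tree vertex $\nu$, let $W_\nu$ consist of the strings that satisfy each clause below $\nu$ and are zero on all other clauses. If $\nu$ has children $\nu_0,\nu_1$, then $W_\nu=W_{\nu_0}+W_{\nu_1}$. The formula is satisfiable exactly when $Aw=0$ for some $w\in W_{\rm root}$.

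*Fingerprints.* Let $\mathbb F$ be the smallest field of characteristic two with $|\mathbb F|\ge6N(K+7N)^2$. For $\tau\in\mathbb F$, the fingerprint of $w$ is

$$
P_\tau(w)=\big(w(\tau),\,(Aw)(\tau)\big)\in\mathbb F^2.
$$

This map is also additive.

*The game.* A *claim* is a tuple $(\nu,a,\sigma,b)$ with $a\in\mathbb F^2$, $\sigma\in\mathbb F_q$ and $b\in\mathbb F_q^M$. A string $w\in W_\nu$ *fits* the claim if $P_\tau(w)=a$ and $G(w,\sigma)=b$.

First, chance selects $\tau\in\mathbb F$. The prover then selects a claim $(\mathrm{root},a,0,b)$ in which the second coordinate of $a$ is zero.

A claim at a leaf leads to ACCEPT if one of the at most seven strings in $W_\nu$ fits it, and to REJECT otherwise. A claim $(\nu,a,\sigma,b)$ at an internal vertex is followed by four moves.

1. The prover selects $a_0,a_1,b_0,b_1$ with $a_0+a_1=a$ and $b_0+b_1=b$.
2. Chance selects $\sigma'\in\mathbb F_q$.
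3. The prover selects $b_0',b_1'\in\mathbb F_q^M$.
4. Chance selects one of five outcomes: the token $(\sigma',b_0'+b_1')$, or one of the claims

$$
(\nu_0,a_0,\sigma,b_0),\quad(\nu_1,a_1,\sigma,b_1),\quad(\nu_0,a_0,\sigma',b_0'),\quad(\nu_1,a_1,\sigma',b_1').\tag{3.7}
$$

A node of the game records only $\tau$, the current claim, and the moves made since that claim. Each of these has $N^{O(1)}$ possible values. The game therefore has polynomial size and depth $O(\log N)$.

*Proof of (i).* Let $w$ encode a satisfying assignment. Let $w_\nu$ be its restriction to the clauses below $\nu$, extended by zeros. Let $S$ consist of the tokens of $w_\nu$ for all internal $\nu$, so $|S|\le Nq$.

The prover always reports the values of $P_\tau$ and $G$ on these strings. By additivity, every such move is legal, and play ends in $S$ or at ACCEPT.

*Proof of (ii).* Fix $T$ with $|T|\le K$. Fewer than $K$ strings have more than half of their tokens in $T$. Indeed, $K$ such strings would together have at most $K+qK/2<3qK/4$ tokens, contrary to Lemma 4.

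Let $L$ consist of these strings and all strings in $W_\nu$ for leaves $\nu$. Then $|L|\le K+7N$, and $L$ does not depend on $\tau$.

Call $\tau$ *good* if $P_\tau$ is injective on $L$, and $(Aw)(\tau)\ne0$ for every $w\in L$ with $Aw\ne0$. Every other $\tau$ is a root of one of at most $|L|^2$ nonzero polynomials of degree less than $3N$. Hence at least half of all $\tau$ are good.

Fix a good $\tau$. Call a claim at $\nu$ *true* if some string in $W_\nu\cap L$ fits it, and *false* otherwise. The formula is unsatisfiable, so every initial claim available to the prover is false.

We show by induction that, from a false claim at height $j$, the prover fails with probability at least $10^{-j}$. A false claim at a leaf leads to REJECT, because $W_\nu\subseteq L$ there.

Now consider a false claim $(\nu,a,\sigma,b)$ at height $j\ge1$, and fix the prover's first move. If either of the first two claims in (3.7) is false, play reaches it with probability at least $1/5$, and the induction hypothesis applies.

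Otherwise, strings $w_0\in W_{\nu_0}\cap L$ and $w_1\in W_{\nu_1}\cap L$ fit these two claims. Their sum $w\in W_\nu$ fits $(\nu,a,\sigma,b)$. That claim is false, so $w\notin L$. Hence, with probability at least $1/2$ over $\sigma'$,

$$
(\sigma',G(w,\sigma'))\notin T.\tag{3.8}
$$

Suppose that (3.8) holds and that the prover makes the last two claims in (3.7) true. They have the same fingerprints $a_0,a_1$ as the first two. Since $P_\tau$ is injective on $L$, the strings of $L$ that fit them are again $w_0$ and $w_1$. Therefore $b_0'+b_1'=G(w,\sigma')$, and the token in move 4 lies outside $T$.

Thus, whenever (3.8) holds, at least one of the five outcomes is a false claim or a token outside $T$. The failure probability is at least $\frac12\cdot\frac15\cdot10^{-(j-1)}$, which completes the induction. We conclude that

$$
\varphi_T(o)\ge\tfrac12\cdot10^{-\log_2N}\ge N^{-4}.\qquad∎
$$

### 3.2 Consequences for Sparse Optimization

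Lemma 3 also applies outside robust optimization.

**Corollary 1** *Fix $\epsilon>0$ and $\theta\in(0,1)$. The following tasks are NP-hard.*

*(a) Approximating within $p^{1-\epsilon}$ the least number of true inputs that satisfy an AND/OR circuit with $p$ inputs.*

*(b) Approximating within $p^{1-\theta-\epsilon}$ the minimum of $\sum_{i=1}^pa_i^\theta$ over an explicit polytope in nonnegative variables $a_1,\dots,a_p$ and auxiliary variables.*

*Proof* For (a), replace choice nodes by OR gates and chance nodes by AND gates. Replace ACCEPT and REJECT by the constants true and false. The circuit accepts $T$ exactly when $\varphi_T(o)=0$, so the gap is at least $K/t$.

For (b), consider unit flows from $o$ to the terminals that split evenly at chance nodes and avoid REJECT. Let $a_i$ be the flow into token $i$. If the formula is satisfiable, such a flow exists and the minimum is at most $t$.

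If the formula is unsatisfiable, take any such flow and let $T$ index its $K$ largest $a_i$. The remaining $a_i$ are each at most $1/K$, and their sum is at least $\varphi_T(o)\ge\gamma$. Hence $\sum_ia_i^\theta\ge\gamma K^{1-\theta}$. Both claims now follow from (3.1) with $\delta<\epsilon$. ∎

The exponent in (b) is optimal, since minimizing $\sum_ia_i$ gives a $p^{1-\theta}$-approximation. For (a), the NP-hardness factor of Dinur and Safra [8] is subpolynomial.

## 4 Two-stage Robust Optimization: Quadratic and Semidefinite Recourse

The instances of Theorem 1 rely on the side constraints (3.3). We now show that positive semidefinite data can replace them.

**Theorem 2** *A static solution is a $\sqrt m$-approximation for* (1.3) *and an $m$-approximation for* (1.4). *Fix $\epsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{DTIME}(N^{O(\log N)})$, no polynomial-time algorithm approximates the value of* (1.3) *within $m^{1/2-\epsilon}$, or that of* (1.4) *within $m^{1-\epsilon}$. This holds even if $\mathcal U$ is a standard simplex, $D$ has rank one, and the matrices have order $2^{O(\log^2m)}$.*

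*Proof* The upper bounds follow from Lemma 2.

For the lower bounds, unfold the game of Lemma 3 into a tree, with one node for each path from the root. The tree has $\bar n=N^{O(\log N)}$ nodes. Let $E_i$ be the set of copies of token $i$.

Let $\mathcal L\subseteq\mathbb R^{\bar n}$ be the subspace obtained by writing (3.3) on this tree with equalities in place of inequalities. Let $\mathcal U$ be the standard simplex with a coordinate $u_e$ for each $e\in\bigcup_iE_i$. The recourse problem is to maximize $y_o$ over $y\in\mathcal L$ subject to

$$
\sum_{e\in E_i}u_ey_e^2+\frac{\|y\|_2^2}{\bar nK}\le1\qquad\forall i\in[p].\tag{4.1}
$$

In a rational basis of $\mathcal L$, this is an instance of (1.3) with $m=p$.

Suppose the formula is satisfiable. Take a strategy that always ends in $S$ or at ACCEPT, and let $\pi_e$ be its probability of ending at the token copy $e$. Choose $u\in\mathcal U$ with $u\ge\pi$. Every feasible $y$ satisfies

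$$
y_o^2=\Big(\sum_e\pi_ey_e\Big)^2\le\sum_e\pi_ey_e^2\le\sum_{i\in S}\sum_{e\in E_i}u_ey_e^2\le t.
$$

The equality uses $y\in\mathcal L$, the first inequality uses $\sum_e\pi_e\le1$, and the last uses (4.1).

Suppose the formula is unsatisfiable. Given $u$, let $T=\{i:\sum_{e\in E_i}u_e>1/K\}$, so $|T|\le K$. We construct $y\in\mathcal L$ with $y_o=\varphi_T(o)$ and $0\le y_v\le\varphi_T(v)$ for all $v$, working down from the root.

- At a choice node $v$, give every child the value $y_v$.
- At a chance node $v$, give each child $v'$ the value $y_v\varphi_T(v')/\varphi_T(v)$, or zero if $\varphi_T(v)=0$.

These assignments do not conflict, because the graph is a tree. The resulting vector lies in $[0,1]^{\bar n}$ and vanishes on $E_i$ for $i\in T$. Hence $\sqrt{K/2}\;y$ satisfies (4.1), and $(z_{AR}^{\mathsf{Quad}})^2\ge\gamma^2K/2$.

By (3.1), the squared values in the two cases differ by a factor of at least $m^{1-\delta}/2$.

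Finally, consider (1.4) with the same matrices and $D=dd^T$. A feasible $\xi$ in (1.3) gives the feasible matrix $\xi\xi^T$. Conversely, let $Y$ be feasible with $d^TYd>0$. Then $\xi=Yd/\sqrt{d^TYd}$ satisfies $\xi\xi^T\preceq Y$ and $(d^T\xi)^2=D\bullet Y$. Thus $z_{AR}^{\mathsf{SDP}}=(z_{AR}^{\mathsf{Quad}})^2$.

For $\delta<\epsilon$, either approximation algorithm would decide satisfiability in time $N^{O(\log N)}$. ∎

## 5 Two-stage Robust Convex Optimization: Free Disposal

In the hard instances, decreasing one recourse variable can destroy feasibility. We now exclude this.

**(A4)** We have $y\ge0$ on $C$. If $(x,y)\in C$ and $0\le y'\le y$, then $(x,y')\in C$. Each $g_i$ is nondecreasing in $y$, and $f_2(y)=d^Ty$ with $d\ge0$.

This covers linear packing constraints. It also covers convex quadratic constraints with entrywise nonnegative matrices and variables, as in [5]. After deleting variables with $d_j=0$ and rescaling, we may take $d=\mathbf 1$.

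For a parameter $H>0$, consider the following convex program. It selects a base plan $y^0$ and one fallback plan $y^i$ for each constraint.

$$
\begin{aligned}
\max\ \ &f_1(x)+\mathbf 1^Ty^0-H\omega\\
&\textstyle\sum_ig_i(x,y^0,u)\le H&&\forall u\in\mathcal U\\
&g_i(x,y^i,u)\le1&&\forall u\in\mathcal U,\ i\in[m]\\
&0\le y^i\le y^0,\quad\mathbf 1^T(y^0-y^i)\le\omega&&\forall i\in[m]\\
&(x,y^0)\in C.
\end{aligned}\tag{5.1}
$$

As with (1.2), separating the robust constraints amounts to maximizing concave functions over $\mathcal U$.

Given $u$, let $V(u)=\{i:g_i(x,y^0,u)>1\}$. The policy implements the coordinatewise minimum $y(u)$ of $y^0$ and the plans $y^i$ with $i\in V(u)$. This is feasible by (A4). Since $|V(u)|\le H$, it earns at least the objective value in (5.1).

**Theorem 3** *Assume* (A1)–(A4), *with constraints of degree $r$ and $n\ge2$. Let $R=\lceil2\sqrt{m\ln n}\,\rceil$ and $H=m/R$. Then the optimal value of* (5.1) *is at least $z_{AR}/\big(4(2R)^{1/r}\big)$.*

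We need an entropy version of the no-dimension Helly theorem of Adiprasito et al. [1]; see Ivanov [11] for related results in $\ell_1$. Allowing a factor of two gives an error of order $(\ln n)/R$.

**Lemma 5** *Let $\mathcal K_0$ be a closed convex set of probability vectors in $\mathbb R^n$. Let $\mathcal K_1,\dots,\mathcal K_m\subseteq\mathcal K_0$ be closed convex sets, any $R$ or fewer of which have a common point. Then there are $v\in\mathcal K_0$ and $v^i\in\mathcal K_i$ with*

$$
\sum_j(v_j-2v^i_j)_+\le\frac{2\ln n}R\qquad\forall i\in[m].
$$

*Proof* For $|I|\le R$, let $v(I)$ maximize the entropy $\operatorname{Ent}$ over $\mathcal K_0\cap\bigcap_{i\in I}\mathcal K_i$. Start with $I=\emptyset$, and add an index whenever doing so lowers the maximum by more than $(\ln n)/R$. Entropy lies in $[0,\ln n]$, so the process stops with $|I|<R$.

Put $v=v(I)$ and $v^i=v(I\cup\{i\})$. First-order optimality of $v$ in the direction of $v^i$ shows that the support of $v$ contains that of $v^i$. It also gives the standard inequality [7]

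$$
\sum_jv^i_j\ln\frac{v^i_j}{v_j}\le\operatorname{Ent}(v)-\operatorname{Ent}(v^i)\le\frac{\ln n}R.
$$

The left side equals $\sum_jv_j\psi(v^i_j/v_j)$, where $\psi(a)=a\ln a-a+1$. The lemma follows because $\psi(a)\ge(\frac12-a)_+$. ∎

**Proof of Theorem 3** Let $x^*$ and $Z$ be as in Lemma 1, and put $\theta=(2R)^{-1/r}$. If $Z=0$, take $x=\theta x^*$ and set all other variables to zero. Otherwise, define

$$
\begin{aligned}
\mathcal K_0&=\Big\{y:\ (x^*,y)\in C,\ \ \mathbf 1^Ty=Z,\ \ \textstyle\sum_ig_i(x^*,y,u)\le2m\ \ \forall u\in\mathcal U\Big\},\\
\mathcal K_i&=\{y\in\mathcal K_0:\ g_i(x^*,y,u)\le2R\ \ \forall u\in\mathcal U\}.
\end{aligned}
$$

For $1\le|I|\le R$, apply Lemma 1 to the average of the uniform distributions on $[m]$ and on $I$. Scaling the resulting $y$ down to sum $Z$ gives a point of $\bigcap_{i\in I}\mathcal K_i$.

Lemma 5, rescaled by $Z$, now supplies $v$ and $v^1,\dots,v^m$. Set

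$$
x=\theta x^*,\qquad y^0=\theta v/2,\qquad y^i=\min\{y^0,\theta v^i\},\qquad\omega=\theta Z(\ln n)/R.
$$

This solution is feasible for (5.1) by (A4), since $2m\theta^r=H$ and $2R\theta^r=1$. Its value is at least

$$
\theta f_1(x^*)+\theta Z\Big(\frac12-\frac{m\ln n}{R^2}\Big)\ge\frac\theta4\,z_{AR}.\qquad∎
$$

## 6 Multi-stage Adjustable Robust Convex Optimization

Suppose now that the coordinates of $y$ are chosen in successive stages, as information about $u$ arrives. The optimal value $z_{AR}^{\mathsf{mult}}$ lies between $z_{Rob}$ and $z_{AR}$, so Lemma 2 remains valid. Our hardness results also apply, since two stages are a special case.

Let $y_{\le k}$ be $y$ with all coordinates after stage $k$ set to zero. We say that *consumption is observable* if, for every fixed $(x,y)\in C$, the values $g_i(x,y_{\le k},u)$ are known before the decision in stage $k$. This holds, for example, when each request reveals its resource requirements on arrival.

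**Theorem 4** *Under the assumptions of Theorem 3, suppose that consumption is observable. Then an optimal solution of* (5.1) *yields a nonanticipative policy with worst-case value at least $z_{AR}^{\mathsf{mult}}/\big(8(2R)^{1/r}\big)$.*

*Proof* Let $V_k=\{i:g_i(x,y^0_{\le k},u)>1\}$. These sets increase with $k$ and are contained in $V(u)$. On the coordinates of stage $k$, let $\hat y$ be the minimum of $y^0$ and the plans $y^i$ with $i\in V_k$. The policy implements $\hat y/2$. Since $\hat y\ge y(u)$ and $f_1\ge0$, it earns at least half the value of (5.1).

If $i\notin V(u)$, constraint $i$ holds by monotonicity. Otherwise, let $k$ be the first stage with $i\in V_k$. Then $\hat y\le y^0_{\le k-1}+y^i$, and therefore

$$
g_i(x,\hat y/2,u)\le\tfrac12g_i(x,y^0_{\le k-1},u)+\tfrac12g_i(x,y^i,u)\le1.
$$

The first inequality uses monotonicity and convexity. The second uses the choice of $k$ and, when $k=1$, the bound $g_i(x,0,u)\le g_i(x,y^i,u)\le1$. Theorem 3 completes the proof. ∎

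## 7 Conclusions

Unless $\mathsf P=\mathsf{NP}$, the domination factor determines the approximability of the convex model of [5] up to a factor $p^\epsilon$, for every polynomial-time constructible family of polytopes. Under a quasi-polynomial time assumption, static solutions also have the optimal exponent in $m$ for the values of (1.3) and (1.4). Polynomially better guarantees therefore require more structure in the recourse problem. Coordinatewise free disposal with a linear objective is enough, whereas monotonicity in the semidefinite order is not.

We do not know whether Theorem 2 follows from $\mathsf P\ne\mathsf{NP}$ alone. It is also open whether the factor $p^\epsilon$ in Theorem 1 can be made polylogarithmic.

## References

1. K. Adiprasito, I. Bárány, N.H. Mustafa, and T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 64:233–258, 2020.
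2. P. Awasthi, V. Goyal, and B.Y. Lu. On the adaptivity gap in two-stage robust linear optimization under uncertain packing constraints. *Mathematical Programming*, 173:313–352, 2019.
3. A. Ben-Tal, L. El Ghaoui, and A. Nemirovski. *Robust Optimization*. Princeton University Press, 2009.
4. A. Ben-Tal, A. Goryashko, E. Guslitzer, and A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Mathematical Programming*, 99:351–376, 2004.
5. D. Bertsimas and V. Goyal. On the approximability of adjustable robust convex optimization under uncertainty. *Mathematical Methods of Operations Research*, 77:323–343, 2013.
6. D. Bertsimas, V. Goyal, and B.Y. Lu. A tight characterization of the performance of static solutions in two-stage adjustable robust linear optimization. *Mathematical Programming*, 150:281–319, 2015.
7. I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3:146–158, 1975.
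8. I. Dinur and S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 89:247–254, 2004.
9. O. El Housni and V. Goyal. Piecewise static policies for two-stage adjustable robust linear optimization. *Mathematical Programming*, 169:649–665, 2018.
10. V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), Article 20, 2009.
11. G. Ivanov. No-dimensional results of combinatorial convexity. Dimension strikes back. arXiv:2602.20035, 2026.
12. D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79:144–151, 2013.
13. H.Q. Ngo, E. Porat, and A. Rudra. Efficiently decodable compressed sensing by list-recoverable codes and recursion. In *Proceedings of STACS*, 2012.
14. M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24:1068–1081, 1995.
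15. F. Parvaresh and A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In *Proceedings of FOCS*, 2005.
16. M. Poss, J. Kurtz, M. Goerigk, and D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.
17. V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54:435–447, 1990.
18. M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8:171–176, 1958.
19. C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of FOCS*, 1999.
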